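# A sharp inequality for convex functions in negative curvature, and equilibrium problems without the extragradient step

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the second step of the extragradient method for equilibrium problems in Hadamard spaces can be omitted. We consider bifunctions which are convex in the second variable and Lipschitz on bounded sets, in spaces whose balls have curvature bounded above by negative constants. There the first step alone, with vanishing stepsizes, generates an asymptotically solving sequence as soon as the dual problem is solvable. The sequence Δ-converges to a solution if the bifunction is also pseudo-monotone and Δ-upper semicontinuous in the first variable. The proof rests on a lower bound, valid in every CAT(−κ) space, for the drop of a Lipschitz convex function at the midpoint of a segment of length ℓ. Its critical exponent π²/(κℓ²) is sharp. For monotone problems having a solution which does not solve the unconstrained problem, the same bound gives uniqueness, and strong convergence without regularization.

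**Keywords** CAT(−κ) space · Convex function · Equilibrium problem · Extragradient method · Pseudo-monotone bifunction

**Mathematics Subject Classification** 90C25 · 90C30 · 53C23

## 1 Preliminaries

Let $(X,d)$ be a geodesic metric space and let $\kappa\ge0$. We say that $X$ is CAT($-\kappa$) if distances between points of any geodesic triangle are at most the corresponding distances in a triangle with the same side lengths in the simply connected plane of curvature $-\kappa$. A complete CAT(0) space is a *Hadamard space*. In such a space two points $x,y$ are joined by a unique segment $[x,y]$, and $(1-t)x\oplus ty$ denotes its point at distance $t\,d(x,y)$ from $x$. The metric is convex:

$$d\big((1-t)x\oplus ty,\,(1-t)x'\oplus ty'\big)\le(1-t)d(x,x')+t\,d(y,y').\tag{1.1}$$

Sets and functions are called convex when they are convex along segments. The nearest point projection onto a nonempty closed convex set $C$ is denoted by $P_C$. We refer to Bridson and Haefliger (1999) and Bačák (2014) for this material.

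**Definition 1.1** A Hadamard space is *negatively curved* if each closed ball is CAT($-\kappa$) for some $\kappa>0$, which may depend on the ball.

This class contains:

1. all $\mathbb R$-trees, in particular $\mathbb R^n$ with the radial metric;
2. the real, complex and quaternionic hyperbolic spaces, and the Hilbert ball;
3. all finite dimensional Hadamard manifolds with negative sectional curvature;
4. gluings of two complete CAT($-1$) spaces along isometric closed convex subsets.

Such a space need not be a manifold, locally compact or finite dimensional.

**Theorem 1.2** (Reshetnyak 1968; see also Alexander et al. 2024) *For every geodesic quadrilateral in a CAT($-1$) space $X$ there are a convex, possibly degenerate, quadrilateral region in the hyperbolic plane $\mathbb H^2$ and a nonexpansive map from this region to $X$ which takes each side isometrically onto the corresponding side.*

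The *asymptotic center* of a bounded sequence $\{x^k\}$ in a Hadamard space is the unique minimizer of $\limsup_k d(\cdot,x^k)$. The sequence *Δ-converges* to $x$ if $x$ is the asymptotic center of each of its subsequences.

**Lemma 1.3** (see Bačák 2014, Chap. 3) *In a Hadamard space, every bounded sequence has a Δ-convergent subsequence. Closed convex sets contain the Δ-limits of their sequences, and continuous convex functions are Δ-lower semicontinuous.*

Let $K\subset X$ be nonempty, closed and convex, and let $f:X\times X\to\mathbb R$. The equilibrium problem $EP(f,K)$ asks for $x^*\in K$ with $f(x^*,y)\ge0$ for all $y\in K$. Its solution set is $S(f,K)$. The set of *dual solutions* is

$$S^d(f,K)=\{x^*\in K:\ f(x,x^*)\le0\ \text{ for all }x\in K\}.$$

A sequence $\{x^k\}\subset K$ is *asymptotically solving* if $\liminf_k f(x^k,y)\ge0$ for each $y\in K$. We keep the labels of Iusem and Mohebbi (2020) for the conditions on $f$:

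- B1: $f$ vanishes on the diagonal.
- B2: $f$ is continuous.
- B3: each $f(x,\cdot)$ is convex.
- B4: $f$ is pseudo-monotone, i.e. $f(x,y)\ge0$ implies $f(y,x)\le0$.
- B5: for each bounded $B\subset X$ there is $L>0$ such that $f$ is $L$-Lipschitz in each variable on $B\times B$.
- B6: each $f(\cdot,y)$ is Δ-upper semicontinuous.

The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$. This implies B4.

Iusem and Mohebbi (2020) extended the extragradient method of Korpelevich (1976) to this setting. The first step of their algorithm, called EML, computes

$$z^k=\operatorname*{argmin}_{y\in K}\Big\{f(x^k,y)+\frac1{2\beta_k}d^2(y,x^k)\Big\}.\tag{1.2}$$

The second step finds $y^k\in[x^k,z^k]$ by a linesearch and puts $x^{k+1}=P_K(P_{H_k}(x^k))$, where $H_k=\{y:f(y^k,y)\le0\}$. They prove Δ-convergence under B1–B6 when solutions exist, and they add a Halpern regularization to obtain strong convergence. We will use two of their results.

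**Proposition 1.4** (Iusem and Mohebbi 2020, Propositions 2.1 and 2.2) *Under B2 and B3 the point $z^k$ in (1.2) is well defined, and for all $y\in K$,*

$$d^2(z^k,x^k)-d^2(y,x^k)+d^2(y,z^k)\le2\beta_k\big[f(x^k,y)-f(x^k,z^k)\big].$$

**Proposition 1.5** (ibid., Propositions 2.4, 2.7 and 2.11) *Under B1–B5, if $S(f,K)\neq\emptyset$, then EML either stops at a solution or generates a bounded asymptotically solving sequence.*

The usual justification of the second step is rotation. If $X=K=\mathbb R^2$ and $f(x,y)=\langle Jx,y-x\rangle$, with $J$ the rotation by $\pi/2$, then the iteration $x^{k+1}=z^k$ moves away from the solution for every choice of positive stepsizes. Iusem and Mohebbi remark that the second step can be essential in the radial space too. This raises the question that we study: *does the obstruction of the plane persist when the curvature is negative?*

One might expect that it does, since the hyperbolic plane has rotations and their velocity fields are monotone. We show that it does not. Condition B3 is much more restrictive in negative curvature than in a linear space, and it rules such fields out. Our results are the following.

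- In a CAT($-\kappa$) space with $\kappa>0$, a Lipschitz convex function cannot be nearly constant on a segment unless it is nearly minimal there. Theorem 2.2 quantifies this, and Theorem 2.4 shows that its critical exponent is sharp.
- In a negatively curved Hadamard space, under B1–B3 and B5, the iteration $x^{k+1}=z^k$ with suitable vanishing stepsizes is asymptotically solving whenever a dual solution exists (Theorem 3.5). No monotonicity is needed for this. Under all of B1–B6 it Δ-converges to a solution (Theorem 3.6).
- In the same spaces, suppose that $f$ is also monotone and that some solution of $EP(f,K)$ does not solve $EP(f,X)$. Then this iteration and EML both converge strongly (Theorem 4.2).

We now comment on earlier work. In linear spaces, one-step methods with vanishing stepsizes go through under paramonotonicity or a similar hypothesis; see Bello Cruz and Iusem (2010) and Santos and Scheimberg (2011). Our stepsize rule and the last part of the proof of Theorem 3.5 follow this line of work, which builds on Alber et al. (1998). The new point is that the geometry supplies the missing hypothesis, in a uniform way.

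In Hadamard spaces, the methods known to us use an extragradient step or solve a regularized equilibrium problem at each iteration (Khatibzadeh and Mohebbi 2016; Kumam and Chaipunya 2018; and, in CAT($-1$) spaces, Kimura and Ogihara 2022). Others assume strong quasiconvexity (Després and Pischke 2026).

The study of convex functions in negative curvature goes back to Bishop and O'Neill (1969). Curvature is known to obstruct affine functions (Kristály et al. 2016; Wang et al. 2016) and convex interpolation (Criscitiello and Boumal 2023). Strict or strong convexity of sublevel sets is known for special functions, such as Busemann functions (see Jiang et al. 2026) and smooth strongly convex functions (Scieur et al. 2023). For smooth functions on manifolds, the qualitative part of Corollary 2.3 follows from a second variation computation, and we do not claim that case as new. We have not found the quantitative inequality or its exponent in the literature, even for $\mathbb H^2$.

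Section 2 contains the inequality. Section 3 deals with the one-step method, and Section 4 with strong convergence.

## 2 Convex functions in negatively curved spaces

We start with a known property of the distance to a convex set (cf. Alexander and Bishop 2003), and include a proof.

**Lemma 2.1** *Let $\Gamma$ be a segment in a CAT($-1$) space, and let $m$ be the midpoint of two points $x,y$. Then*

$$\sinh d(m,\Gamma)\le\frac{\sinh d(x,\Gamma)+\sinh d(y,\Gamma)}{2\cosh\big(d(x,y)/2\big)}.\tag{2.1}$$

*Proof* Apply Theorem 1.2 to the quadrilateral $x,y,P_\Gamma y,P_\Gamma x$. Let $\bar x,\bar y,\bar m$ correspond to $x,y,m$, and let $\bar\Gamma$ be the side opposite to $[\bar x,\bar y]$. This side is mapped into $\Gamma$, so $d(m,\Gamma)\le d(\bar m,\bar\Gamma)$. Also $d(\bar x,\bar\Gamma)\le d(x,\Gamma)$ and $d(\bar y,\bar\Gamma)\le d(y,\Gamma)$. Hence it suffices to treat the case $X=\mathbb H^2$ and $m\notin\Gamma$.

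The line through $P_\Gamma m$ orthogonal to $[P_\Gamma m,m]$ bounds a closed half-plane which contains $\Gamma$. Let $\varphi$ be the hyperbolic sine of the signed distance to this line, taken positive at $m$. Then $\varphi\le\sinh d(\cdot,\Gamma)$, with equality at $m$. In the hyperboloid model, $\varphi$ is the restriction of a linear functional and $m=(x+y)/\big(2\cosh(d(x,y)/2)\big)$. This gives (2.1). □

For $\kappa,\ell>0$ and an even integer $N\ge4$, put

$$p_N(\ell)=\frac{-\log\cos(\pi/N)}{\log\cosh(\sqrt\kappa\,\ell/N)}.$$

This number decreases with $\ell$, and

$$\lim_{N\to\infty}p_N(\ell)=\frac{\pi^2}{\kappa\ell^2}.\tag{2.2}$$

**Theorem 2.2** *Let $X$ be a CAT($-\kappa$) space with $\kappa>0$, and let $g:X\to\mathbb R$ be convex and $L$-Lipschitz. Let $a,b\in X$ have distance $\ell>0$ and midpoint $m$, and put $M=\max\{g(a),g(b)\}$. Take $z\in X$ with $g(z)<M$, and define*

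$$\sigma=\frac{M-g(z)}{\max\{d(z,a),d(z,b)\}}\in(0,L].$$

*Then, for every even $N\ge4$,*

$$M-g(m)\ \ge\ \frac{\ell\,\sigma}{8N(1+\kappa\ell^2)}\Big(\frac{\sigma}{4L}\Big)^{p_N(\ell)}.\tag{2.3}$$

The proof bends $[a,b]$ towards $z$ and then straightens it by repeated midpoint replacement, in the spirit of Birkhoff's curve shortening. Convexity preserves a fixed fraction of the decrease of $g$ at each round. The curvature makes the polygon return to $[a,b]$ at a faster rate.

*Proof* After rescaling the metric and subtracting a constant from $g$, we may assume that $\kappa=1$ and $M=0$. Put

$$\Gamma=[a,b],\qquad R=\max\{d(z,a),d(z,b)\},\qquad h=\frac\ell N,\qquad\eta=\frac h{1+\ell^2}.$$

Then $\eta\le h\le R$ and $\eta\le1/8$. Let $c=\cos(\pi/N)$ and $\omega_i=\sin(\pi i/N)$, so that

$$\tfrac12(\omega_{i-1}+\omega_{i+1})=c\,\omega_i\qquad(0<i<N).\tag{2.4}$$

For $0\le i\le N$, let $a_i\in\Gamma$ be at distance $ih$ from $a$. By convexity, $g(a_i)\le0$ and $d(a_i,z)\le R$. Define

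$$u_i^0=\Big(1-\frac{\eta\omega_i}R\Big)a_i\oplus\frac{\eta\omega_i}R\,z.$$

For $j\ge0$ put $u_0^{j+1}=a$ and $u_N^{j+1}=b$. For $0<i<N$, let $u_i^{j+1}$ be the midpoint of $u_{i-1}^j$ and $u_{i+1}^j$.

We claim that, for all $i$ and $j$,

$$g(u_i^j)\le-\eta\,\sigma\,\omega_ic^j,\qquad d(u_i^j,a_i)\le\eta\,\omega_ic^j.\tag{2.5}$$

For $j=0$ this follows from the definition of $u_i^0$, because $g(z)=-\sigma R$. It is trivial for $i=0$ and $i=N$. For the other indices it passes from $j$ to $j+1$ by (2.4), the convexity of $g$ and (1.1), since $a_i$ is the midpoint of $a_{i-1}$ and $a_{i+1}$.

The second inequality in (2.5) gives

$$\tfrac12\,d(u_{i-1}^j,u_{i+1}^j)\ge h-\eta c^j\ge0.$$

Therefore Lemma 2.1, (2.4) and induction yield

$$\sinh d(u_i^j,\Gamma)\le\omega_ic^jA_j,\qquad\text{where}\quad A_j=\frac{\sinh\eta}{\prod_{n=0}^{j-1}\cosh(h-\eta c^n)}.\tag{2.6}$$

For $j=0$ we used $\sinh(\eta\omega_i)\le\omega_i\sinh\eta$.

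The function $\log\cosh$ is convex and $\tanh h\le h$, so $\log\cosh(h-t)\ge\log\cosh h-ht$ for $t\ge0$. Since $1-c\ge2/N^2$,

$$\sum_{n\ge0}h\eta c^n\le\frac{h\eta N^2}2=\frac{\ell^2}{2(1+\ell^2)}\le\frac12.$$

It follows that

$$A_j\le e^{1/2}\sinh\eta\,(\cosh h)^{-j}\le2\eta(\cosh h)^{-j}.\tag{2.7}$$

Now take $i=N/2$, for which $\omega_i=1$, and let $q^j=P_\Gamma(u_i^j)$. By (2.5)–(2.7) and the Lipschitz condition,

$$g(q^j)\le g(u_i^j)+L\,d(u_i^j,\Gamma)\le-\eta c^j\big[\sigma-2L(\cosh h)^{-j}\big].\tag{2.8}$$

Let $j$ be the least integer with $(\cosh h)^j\ge4L/\sigma$. Then $j\ge1$, and the bracket in (2.8) is at least $\sigma/2$. Since $c=(\cosh h)^{-p_N(\ell)}$ and $c\ge1/2$, the minimality of $j$ gives $c^j\ge\frac12(\sigma/4L)^{p_N(\ell)}$. Hence

$$g(q^j)\le-\frac{\eta\sigma}4\Big(\frac\sigma{4L}\Big)^{p_N(\ell)}.$$

Finally, $m$ is a convex combination of $q^j$ and one endpoint of $\Gamma$, in which $q^j$ has weight at least $1/2$. Thus $g(m)\le g(q^j)/2$, and (2.3) follows. □

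**Corollary 2.3** *Under the assumptions of Theorem 2.2,*

$$M-g(m)\ \ge\ \frac{L\,\ell}{8(1+\kappa\ell^2)}\Big(\frac\sigma{4L}\Big)^{2+12/(\kappa\ell^2)}.\tag{2.9}$$

*In particular, let $g$ be a convex function on a negatively curved Hadamard space which is Lipschitz on bounded sets. If $g$ is constant on a nondegenerate segment, then it attains its global minimum there.*

*Proof* We have $\log\cosh t\ge\log(1+t^2/2)\ge t^2/(2+t^2)$. Hence

$$p_4(\ell)\le\frac{\log2}2\Big(1+\frac{32}{\kappa\ell^2}\Big)\le1+\frac{12}{\kappa\ell^2},$$

and (2.3) with $N=4$ gives (2.9). For the last assertion, suppose that $g$ takes a smaller value at some point $z$. Then (2.9), applied in a ball containing $z$ and the segment, gives a contradiction. □

By (2.2) and (2.3), for each $p>\pi^2/(\kappa\ell^2)$ there is $C=C(p,\kappa,\ell)>0$ such that

$$M-g(m)\ge C\,\sigma\,(\sigma/L)^p.\tag{2.10}$$

We end this section by showing that this threshold is exact. By scaling, it suffices to take $\kappa=1$.

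**Theorem 2.4** *Let $\ell>0$ and $0<q<\pi^2/\ell^2$. There are $a,b,z\in\mathbb H^2$ with $d(a,b)=\ell$, and convex $L$-Lipschitz functions $g_L:\mathbb H^2\to\mathbb R$, with the following property. As $L\to\infty$, the corresponding numbers $\sigma$ stay bounded away from $0$, while*

$$M-g_L(m)\le(2/L)^q.$$

*Consequently (2.10) fails in $\mathbb H^2$ for every $p<\pi^2/\ell^2$.*

*Proof* Use Fermi coordinates $(t,s)$ along a geodesic, in which the metric is $\cosh^2s\,dt^2+ds^2$. Choose $\omega>0$ with $q<\omega^2<\pi^2/\ell^2$, and put

$$\alpha=\frac q{1+q},\qquad S=\sinh s,\qquad\psi=\cos\omega t,\qquad U=S^\alpha\psi^{1-\alpha}.$$

For $0<S_0\le1$, let $\Omega=\{|t|\le\ell/2,\ 0\le S\le S_0\}$. This set is compact. It is convex, being the intersection of three half-planes with a tubular neighborhood of a geodesic. On $\Omega$ we have $\psi>0$ and $|\psi'/\psi|\le E:=\omega\tan(\omega\ell/2)$.

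We show that $U$ is concave on $\Omega$ when $S_0$ is small. Along a unit speed geodesic in $\Omega\cap\{S>0\}$,

$$\ddot S=S,\qquad\dot s^2+(1+S^2)\dot t^2=1,\qquad|\ddot t|=|2\dot s\,\dot t\tanh s|\le2S_0.$$

Differentiating $U$ twice, we obtain

$$\frac{\ddot U}{U}=\alpha\frac{\ddot S}S+(1-\alpha)\frac{\ddot\psi}\psi-\alpha(1-\alpha)\Big(\frac{\dot S}S-\frac{\dot\psi}\psi\Big)^2.$$

Since $\alpha/(1-\alpha)=q$, this gives

$$\frac{\ddot U}{(1-\alpha)U}\le q-\omega^2\dot t^2+2ES_0-\alpha\Big(\frac{\dot S}S-\frac{\dot\psi}\psi\Big)^2.\tag{2.11}$$

Fix $\delta\in(0,1)$ with $q<\omega^2(1-\delta^2)$. If $|\dot s|\le\delta$, then $\dot t^2\ge(1-\delta^2)/(1+S_0^2)$. If $|\dot s|>\delta$, then $|\dot S/S|\ge\delta/S_0$, while $|\dot\psi/\psi|\le E$. We can therefore fix $S_0$ so small that the right side of (2.11) is negative in both cases. By continuity, $U$ is concave on all of $\Omega$.

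Define

$$g_L(x)=\min_{y\in\Omega}\{L\,d(x,y)-U(y)\}.$$

This function is $L$-Lipschitz, and it is convex by (1.1). Let $a,b$ be the points $(\pm\ell/2,0)$, and let $z$ be the point with $t=0$ and $S=S_0$.

For $x\in[a,b]$ we have $g_L(x)\le0$, by taking $y=x$. For such $x$ and $y\in\Omega$ we also have $d(x,y)\ge s(y)\ge S(y)/2$. The number $S^\alpha-LS/2$ is positive only when $S^\alpha<(2/L)^q$. Hence

$$-(2/L)^q\le g_L\le0\quad\text{on }[a,b].$$

On the other hand, $g_L(z)\le-S_0^\alpha$. These estimates prove the theorem. □

**Remark 2.5** The function $-U$ is continuous and convex on the complete CAT($-1$) space $\Omega$. It is constant on $[a,b]$, but it is not minimal there. So the Lipschitz condition in Corollary 2.3 cannot be replaced by continuity.

## 3 The one-step method and Δ-convergence

In this section $X$ is a negatively curved Hadamard space, and $f$ satisfies B1–B3 and B5. We consider the following One-Step Method (OSM).

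Take $\{\gamma_k\}\subset(0,\infty)$ such that

$$\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty.\tag{3.1}$$

**1. Initialization:** choose $x^0\in K$.

**2. Iterative step:** given $x^k$, choose $\lambda_k>0$ such that

$$-f(x^k,y)\le\lambda_k\,d(x^k,y)\qquad\forall y\in K.\tag{3.2}$$

Put $\beta_k=\gamma_k/\lambda_k$ and

$$x^{k+1}=\operatorname*{argmin}_{y\in K}\Big\{f(x^k,y)+\frac1{2\beta_k}d^2(y,x^k)\Big\}.\tag{3.3}$$

We require that $\{\lambda_k\}$ be bounded whenever $\{x^k\}$ is bounded. Such a choice is always possible. By B1 and B3, any Lipschitz constant of $f(x^k,\cdot)$ on the unit ball around $x^k$ satisfies (3.2), and B5 bounds these constants. If $K$ is bounded, $\lambda_k$ can be taken constant.

We first recall a standard fact.

**Proposition 3.1** *$S^d(f,K)\subset S(f,K)$, with equality under B4.*

*Proof* Take $x^*\in S^d(f,K)$ and $y\in K$, and put $x_t=(1-t)x^*\oplus ty$ for $t\in(0,1)$. Then

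$$0=f(x_t,x_t)\le(1-t)f(x_t,x^*)+tf(x_t,y)\le tf(x_t,y).$$

Dividing by $t$ and letting $t\to0$, we get $f(x^*,y)\ge0$. Under B4 the reverse inclusion is immediate. □

The next two propositions do not use (3.1).

**Proposition 3.2** *For all $k$ and all $y\in K$,*

$$d(x^{k+1},x^k)\le\gamma_k,\qquad d^2(x^{k+1},y)\le d^2(x^k,y)+2\beta_kf(x^k,y)+\gamma_k^2.$$

*Proof* Put $\rho=d(x^{k+1},x^k)$. By Proposition 1.4 and (3.2),

$$d^2(x^{k+1},y)\le d^2(x^k,y)+2\beta_kf(x^k,y)+2\gamma_k\rho-\rho^2.$$

Taking $y=x^k$ gives $\rho\le\gamma_k$. The second assertion follows from $2\gamma_k\rho-\rho^2\le\gamma_k^2$. □

**Proposition 3.3** *Let $x^*\in K$, and let $m^k$ be the midpoint of $x^k$ and $x^*$. Then*

$$d^2(x^{k+1},x^*)\le d^2(x^k,x^*)+4\beta_kf(x^k,m^k)+2\gamma_k^2.\tag{3.4}$$

*Proof* We have $d^2(x^{k+1},x^*)\le2d^2(x^{k+1},m^k)+2d^2(m^k,x^*)$. Apply Proposition 3.2 with $y=m^k$, and use $d(x^k,m^k)=d(m^k,x^*)=\frac12d(x^k,x^*)$. □

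For the plane rotation, the term $f(x^k,m^k)$ in (3.4) vanishes. We show next that in negative curvature it controls how far $x^k$ is from solving the problem.

Let $x^*\in S^d(f,K)$, and let $B\subset K$ be a bounded closed convex set containing $x^*$. Fix $D,\kappa,L>0$ such that $B$ has diameter at most $D$, $B$ is CAT($-\kappa$), and B5 holds on $B$ with constant $L$. For $x\in B$ and $\varepsilon\in(0,LD]$, define

$$G_B(x)=\sup_{y\in B}\{-f(x,y)\},\qquad\Psi(\varepsilon)=\frac{\varepsilon}{8(1+\kappa D^2)}\Big(\frac\varepsilon{4LD}\Big)^{2+12L^2/(\kappa\varepsilon^2)}.$$

The gap function $G_B$ is $L$-Lipschitz on $B$ and takes values in $[0,LD]$. The function $\Psi$ is positive and increasing.

**Proposition 3.4** *Let $x\in B$, and let $m$ be the midpoint of $x$ and $x^*$. Then $f(x,m)\le0$. If $G_B(x)\ge\varepsilon>0$, then*

$$f(x,m)\le-\Psi(\varepsilon).$$

*Proof* The convex function $g=f(x,\cdot)$ satisfies $g(x)=0\ge g(x^*)$. This gives the first assertion.

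Suppose that $G_B(x)\ge\varepsilon$. By Proposition 3.1, $G_B(x^*)=0$. Hence $\ell:=d(x,x^*)$ satisfies $\varepsilon/L\le\ell\le D$. Apply (2.9) to $g$ on the space $B$, with $a=x$, $b=x^*$ and $M=0$. For each $z\in B$ with $g(z)<0$ we have $\sigma\ge-g(z)/D$. Letting $-g(z)$ tend to $G_B(x)$, we obtain

$$-f(x,m)\ge\frac{L\ell}{8(1+\kappa D^2)}\Big(\frac\varepsilon{4LD}\Big)^{2+12/(\kappa\ell^2)}.$$

Since $\varepsilon/(4LD)<1$ and $\ell\ge\varepsilon/L$, the right side is at least $\Psi(\varepsilon)$. □

**Theorem 3.5** *Let $X$ be a negatively curved Hadamard space. Assume that $f$ satisfies B1–B3 and B5, and that $S^d(f,K)\ne\emptyset$. Then the sequence generated by OSM has the following properties.*

(i) *It is bounded, and $\{d(x^k,x^*)\}$ converges for each $x^*\in S^d(f,K)$.*

(ii) *It is asymptotically solving, uniformly for $y$ in bounded subsets of $K$.*

(iii) *If B6 holds, then all its Δ-cluster points solve $EP(f,K)$.*

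*Proof* (i) Take $x^*\in S^d(f,K)$. Since $f(x^k,m^k)\le0$, (3.1) and (3.4) show that $\{d(x^k,x^*)\}$ converges. They also show that $\sum_k\beta_k|f(x^k,m^k)|<\infty$. The sequence $\{x^k\}$ is bounded, hence so is $\{\lambda_k\}$, and therefore

$$\sum_k\gamma_k|f(x^k,m^k)|<\infty.\tag{3.5}$$

(ii) Let $B$ be the intersection of $K$ with any closed ball around $x^*$ which contains all the iterates, and put $G_k=G_B(x^k)$. It suffices to prove that $G_k\to0$. By Proposition 3.4 and (3.5),

$$\sum_{k:\ G_k\ge\varepsilon}\gamma_k<\infty\qquad\text{for every }\varepsilon>0.\tag{3.6}$$

Fix $\varepsilon>0$, and choose $k_0$ such that the part of this sum over $k\ge k_0$ is less than $\varepsilon/L$. Suppose that $G_k\ge2\varepsilon$ for some $k\ge k_0$. By (3.1) and (3.6), there is a first index $j>k$ with $G_j<\varepsilon$. By Proposition 3.2,

$$\varepsilon<G_k-G_j\le L\sum_{i=k}^{j-1}\gamma_i<\varepsilon,$$

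a contradiction. Hence $G_k<2\varepsilon$ for all $k\ge k_0$.

(iii) Let $\{x^{k_i}\}$ be Δ-convergent to $v$. Then $v\in K$ by Lemma 1.3. By B6 and (ii), $f(v,y)\ge\limsup_if(x^{k_i},y)\ge0$ for all $y\in K$. □

**Theorem 3.6** *Let $X$ be a negatively curved Hadamard space. Assume that $f$ satisfies B1–B5 and that $S(f,K)\ne\emptyset$. If $f$ satisfies B6, or if $f$ is monotone, then the sequence generated by OSM Δ-converges to a solution of $EP(f,K)$.*

*Proof* By Proposition 3.1, $S^d(f,K)=S(f,K)$, so Theorem 3.5 applies. Let $\{x^{k_i}\}$ be Δ-convergent to $v\in K$. Under B6, $v$ is a solution by Theorem 3.5(iii). If $f$ is monotone, Lemma 1.3 and Theorem 3.5(ii) give

$$f(y,v)\le\liminf_if(y,x^{k_i})\le\liminf_i\{-f(x^{k_i},y)\}\le0\qquad\forall y\in K.$$

Thus $v$ is a dual solution, and hence a solution.

Suppose that $v\ne v'$ are two Δ-cluster points. Both $\lim_kd(x^k,v)$ and $\lim_kd(x^k,v')$ exist by Theorem 3.5(i). By uniqueness of asymptotic centers, each limit is strictly smaller than the other, which is impossible. So the bounded sequence $\{x^k\}$ has exactly one Δ-cluster point, and it Δ-converges to that point. □

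The argument also gives rates which do not depend on the dimension or on a lower curvature bound.

**Theorem 3.7** *Assume that $f$ satisfies B1–B3 and B5, that $K$ is bounded, and that $x^*\in S^d(f,K)$. Let $D,\kappa,L$ be as above for $B=K$. Run $n$ iterations of (3.3) with the constant stepsize $\beta_k=D/(L\sqrt n)$. Then there is an index $k<n$ with the following properties.*

(i) *$G_K(x^k)<\varepsilon$ for every $\varepsilon\in(0,LD]$ such that $\Psi(\varepsilon)>LD/\sqrt n$. In particular,*

$$G_K(x^k)=O\Big(\sqrt{\log\log n/\log n}\Big),$$

*with a constant depending only on $\kappa,L,D$.*

(ii) *For every $r>0$ and $p>\pi^2/(\kappa r^2)$, either $d(x^k,x^*)<r$ or*

$$G_K(x^k)\le C\,n^{-1/(2+2p)},$$

*where $C$ depends only on $p,r,\kappa,L,D$.*

*Proof* Summing (3.4) with $\lambda_k=L$ and $\gamma_k=D/\sqrt n$, we get

$$\frac{4D}{L\sqrt n}\sum_{k<n}|f(x^k,m^k)|\le3D^2.$$

Hence $|f(x^k,m^k)|\le LD/\sqrt n$ for some $k<n$. Item (i) follows from Proposition 3.4, since $\log(1/\Psi(\varepsilon))=O(\varepsilon^{-2}\log(1/\varepsilon))$ as $\varepsilon\to0$.

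For (ii), choose $N$ with $p_N(r)\le p$, and suppose that $d(x^k,x^*)\ge r$ and $G_K(x^k)>0$. Using (2.3) instead of (2.9) in the proof of Proposition 3.4, we obtain

$$\frac{LD}{\sqrt n}\ge\frac{L\,r}{2N(1+\kappa D^2)}\Big(\frac{G_K(x^k)}{4LD}\Big)^{1+p}.$$

This gives the stated bound. □

**Remark 3.8** The rate in (i) is slow, and we do not know whether it is optimal. We do not claim that OSM is faster than EML. Nor do our results allow arbitrary fixed stepsizes, for which (3.3) can diverge even on the real line. They show that, in the radial space and in every other negatively curved Hadamard space, the second step can always be replaced by the stepsize rule (3.1)–(3.2).

**Remark 3.9** Let $V$ be the velocity field of the rotations of $\mathbb H^2$ about $x^*$, and let $x\ne x^*$. No bifunction satisfying B1, B3, B5 and $f(x,x^*)\le0$ can have $V(x)$ as the gradient of $f(x,\cdot)$ at $x$. Indeed, the derivative of $f(x,\cdot)$ at $x$ towards $x^*$ would vanish. By convexity, $f(x,\cdot)$ would vanish on $[x,x^*]$, and Corollary 2.3 would give $V(x)=0$. Thus this monotone variational inequality cannot be written as such an equilibrium problem by any choice of the bifunction.

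## 4 Strong convergence without regularization

We now use the values of $f$ outside $K\times K$. Say that the constraint is *active* at $x^*\in S(f,K)$ if $x^*\notin S(f,X)$, that is, if $f(x^*,z)<0$ for some $z\in X$.

In a linear space an active constraint does not imply uniqueness, as one sees by minimizing a linear function on a half-space. In negative curvature it yields an error bound, whatever the shape of $K$.

**Proposition 4.1** *Let $X$ be a negatively curved Hadamard space, and let $f$ satisfy B1–B3 and B5. Take $x^*\in S(f,K)$ and $z\in X$ with $f(x^*,z)<0$. Let $B$ be a closed ball around $x^*$ which contains $z$. Assume that $B$ has diameter at most $D$, is CAT($-\kappa$) with $\kappa>0$, and has constant $L$ in B5. Then every $x\in K\cap B$ with $r=d(x,x^*)>0$ satisfies*

$$f(x^*,x)\ge\frac{L\,r}{8(1+\kappa D^2)}\Big(\frac{|f(x^*,z)|}{4LD}\Big)^{2+12/(\kappa r^2)}.\tag{4.1}$$

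*Proof* Apply (2.9) to $g=f(x^*,\cdot)$ on $B$, with $a=x^*$ and $b=x$. Since $g\ge0$ on $K$, we have $M=f(x^*,x)$ and $g(m)\ge0$. Moreover $\sigma\ge|f(x^*,z)|/D$ and $r\le D$. □

The right side of (4.1) is positive and increasing in $r$, because $|f(x^*,z)|\le LD$. This leads to our last result.

**Theorem 4.2** *Let $X$ be a negatively curved Hadamard space. Assume that $f$ satisfies B1–B5 and that the constraint is active at some $x^*\in S(f,K)$.*

(i) *$S(f,K)=\{x^*\}$.*

(ii) *If $f$ is monotone, then every bounded asymptotically solving sequence in $K$ converges strongly to $x^*$. In particular, OSM converges strongly to $x^*$, and EML either stops at $x^*$ or converges strongly to it.*

*Proof* (i) If $x\in S(f,K)$, then $f(x,x^*)\ge0$, and so $f(x^*,x)\le0$ by B4. Applying Proposition 4.1 in a ball which contains $x$, we get $x=x^*$.

(ii) Let $\{x^k\}\subset K$ be bounded and asymptotically solving. By monotonicity,

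$$0\le\liminf_kf(x^*,x^k)\le\limsup_kf(x^*,x^k)\le-\liminf_kf(x^k,x^*)\le0.$$

Thus $f(x^*,x^k)\to0$. Applying (4.1) in a ball which contains the sequence, we conclude that $d(x^k,x^*)\to0$. The assertions about OSM and EML follow from Theorem 3.5, Proposition 1.5 and item (i). □
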